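\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Simultaneous Concentration Bounds for Gaussian Quadratic Forms:\\ the Price of Choosing the Monotone Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tail bounds for $Q_f=X^\top f(M)X$, where $X\sim N(\mu,I_n)$, require $f$ to be fixed in advance. We ask what they are worth when $f$ is chosen after seeing $X$, from all nondecreasing functions that vanish at zero. For positive definite $M$ and $N=n+2\|\mu\|^2$, we show that the smallest Chernoff bound falls below $\alpha$ with probability at most $\e\kappa^2(2+2\sqrt N)^{\kappa-1}\alpha^{1-1/\kappa^2}$, for every $\kappa>1$. The exponents are optimal. When the spectrum is simple and no coordinate of $\mu$ dominates, the smallest exact p-value is $N^{-1/4+o(1)}$, and we find its large deviation rate. A companion inequality is free of $n$, $M$ and $\mu$, and the results extend to indefinite $M$.
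\end{abstract}

\begin{keyword}
quadratic form \sep non-central chi-square distribution \sep simultaneous inference \sep tail bound \sep concave majorant
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

We study the tails of the whole family of random variables
\[
Q_f=X^\top f(M)X=\sum_{i=1}^n f(\eta_i)(Z_i+\delta_i)^2,\qquad f\in\F,
\]
where $\F$ is the set of nondecreasing functions with $f(0)=0$. Here $X\sim N(\mu,I)$, the symmetric matrix $M$ has eigenvalues $\eta_i$, the $\delta_i$ are the coordinates of $\mu$ in an eigenbasis, and the $Z_i$ are independent standard normal variables. In kernel tests and variance component tests, $f$ decides how much weight goes to the leading eigenvectors. The best choice depends on the unknown alternative, so it is tempting to try many functions and report the smallest p-value. How small can that p-value be made when there is nothing to find?

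For fixed $f$ we have
\[
\E Q_f=\sum_i f(\eta_i)(1+\delta_i^2),\qquad \Var Q_f=2\|f(M)\|_{HS}^2+4\|f(M)\mu\|^2 .
\]
The cumulant generating function is $K_f(t)=\sum_i\{\L_1(tf(\eta_i))+\delta_i^2\L_2(tf(\eta_i))\}$, where $\L_1(x)=-\frac12\log(1-2x)$ and $\L_2(x)=x/(1-2x)$, and it is infinite if some $tf(\eta_i)\ge\frac12$. Sharpening work of Christ \cite{Christ}, Gallagher, Aslett, Steinsaltz and Christ \cite{GASC} bounded the tails of $Q_f$ in terms of traces, for a large class of $f\in\F$. Their result for the identity function, applied to the matrix $f(M)$, reads as follows.

\begin{thm}[Corollary 4 in \cite{GASC}]\label{old}
Fix $f$ with $d=\|f(M)\|>0$. For $q>\E Q_f$, the probability $\PR(Q_f>q)$ is at most
\[
\inf_{0<t<1/2d}\exp\Bigl\{\frac{\L_1(td)-td}{d^2}\|f(M)\|_{HS}^2+\frac{\L_2(td)-td}{d^2}\|f(M)\mu\|^2-t(q-\E Q_f)\Bigr\}.
\]
\end{thm}

We also use the exact tail, the Chernoff bound and its Bernstein relaxation:
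\begin{gather*}
P_f(q)=\PR(Q_f\ge q),\qquad B_f(q)=\inf_{t\ge0}\e^{K_f(t)-tq},\\
\bar B_f(q)=\inf_{0\le t<1/2d}\exp\Bigl\{\frac{t^2\Var Q_f}{2(1-2td)}-t(q-\E Q_f)\Bigr\}.
\end{gather*}
These satisfy $P_f\le B_f\le\bar B_f$. The bound of Theorem \ref{old}, read as $1$ for $q\le\E Q_f$, lies between $B_f$ and $\bar B_f$.

Like the inequalities of \cite{LM,Birge}, the later refinements in \cite{Moshksar,Hallman} concern one matrix at a time. Uniform Hanson--Wright inequalities (see \cite{KZ}) cover families of matrices, but lose a constant factor in the exponent. The theory of ordered smoothers \cite{Kneip} covers totally ordered families.

The closest earlier work is in order-restricted inference \cite{RWD}. When $\mu=0$ and $M$ has distinct positive eigenvalues, $\inf_fB_f(Q_f)$ is a likelihood ratio statistic against a monotone trend in variance. Boswell and Brunk \cite{BB} studied such statistics through the combinatorics of Sparre Andersen and Spitzer \cite{SA,Spitzer}. We need the following form of it; see \cite{AP}.

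\begin{quote}
\emph{Cycle identity.} Consider a random walk with finitely many i.i.d.\ continuous steps. The unordered pairs (length, sum of steps) over the faces of its least concave majorant have the same law as the corresponding pairs over the cycles of an independent uniform permutation of the steps.
\end{quote}

For $\mu=0$, the exponents of $N$ obtained below for $B_f$ can be read off from this identity, and we do not claim them as new in that case. For general $\mu$ the terms of $Q_f$ are not exchangeable, and the identity fails. Our main contribution is a differential inequality that replaces it with no loss in the exponent. It gives non-asymptotic bounds for every $\mu$, including bounds that do not involve the dimension.

Section 2 states the lemma behind this inequality, the simultaneous bounds with two corollaries, and the matching lower bound. Section 3 works through examples, Section 4 discusses what remains open, and Section 5 contains the proofs.

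\section{Main Results}

Everything rests on an estimate for the position of a non-central chi-square walk when it first crosses a boundary. The estimate is uniform in $n$ and in the $\delta_i$.

\begin{lem}\label{key}
Let $\rho>0$, $\rho\ne1$, and put $S_k=\frac12\sum_{i\le k}\{(Z_i+\delta_i)^2-1-\delta_i^2\}$. Let $T$ be the first $k\le n$ for which
\[
(\rho-1)\sum_{i\le k}\bigl\{(Z_i+\delta_i)^2-\rho-\rho^2\delta_i^2\bigr\}>0,
\]
with $T=\infty$ if there is none. Then $\E[\,|S_T|;T<\infty]\le c(\rho)\,\PR(T=\infty)$, where, for an absolute constant $C$,
\[
c(\rho)=\frac{\rho}{\rho-1}\quad(\rho>1),\qquad c(\rho)=\rho^{1/4}\Bigl(\frac1{1-\rho}+C\Bigr)\quad(\rho<1).
\]
\end{lem}

To state the bounds, define
\[
N_\pm=\max\Bigl\{1,\sum_{i:\,\pm\eta_i>0}(1+2\delta_i^2)\Bigr\},\qquad N=N_+N_- .
\]
For positive semidefinite $M$ we have $N\le n+2\|\mu\|^2$, with equality if $M$ is invertible. For $\epsilon\ge0$ put
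\[
\Lambda_\epsilon=-\log\inf_{f\in\F}B_f\bigl(Q_f-\epsilon\,\E Q_{|f|}\bigr),\qquad \Lambda=\Lambda_0 .
\]
Thus $\e^{-\Lambda}$ is the smallest Chernoff bound that can be reported, and $\e^{-\Lambda_\epsilon}$ is the smallest after each statistic has been slightly discounted.

\begin{thm}\label{main}
Let $\kappa>1$ and $s=1-\kappa^{-2}$.
\begin{enumerate}
\item[(a)] If $M$ is positive semidefinite, then for all $\mu$ and all $\epsilon>0$,
\[
\E\,\e^{s\Lambda}\le \e\kappa^2\bigl(2+2\sqrt N\bigr)^{\kappa-1},\qquad
\E\,\e^{s\Lambda_\epsilon}\le\kappa^2\bigl(4+8/\epsilon\bigr)^{\kappa-1}.
\]
\item[(b)] For every symmetric $M$, all $\mu$ and all $\epsilon\in(0,1)$,
\[
\E\,\e^{s\Lambda}\le C_\kappa N^{(\kappa-1)/2},\qquad \E\,\e^{s\Lambda_\epsilon}\le C_\kappa\,\epsilon^{-2(\kappa-1)},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{enumerate}
\end{thm}

In the semidefinite case Markov's inequality gives
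\begin{equation}\label{price}
\PR\Bigl(\inf_{f\in\F}B_f(Q_f)\le\alpha\Bigr)\le \e\kappa^2\bigl(2+2\sqrt N\bigr)^{\kappa-1}\alpha^{1-1/\kappa^2}.
\end{equation}
This remains true when $B_f$ is replaced by any bound obtained by majorising $K_f$, such as those of \cite{GASC}. The second inequality of part (a) has two consequences in which $N$ does not appear.

\begin{cor}\label{LMcor}
Let $M$ be positive semidefinite, $\kappa>1$ and $\epsilon,x>0$. With probability at least $1-\kappa^2(4+8/\epsilon)^{\kappa-1}\e^{-(1-1/\kappa^2)x}$, every $f\in\F$ satisfies
\[
Q_f\le(1+\epsilon)\E Q_f+\sqrt{2x\Var Q_f}+2x\|f(M)\| .
\]
\end{cor}
\noindent\textit{Proof:}
If $\Lambda_\epsilon\le x$, then $Q_f-(1+\epsilon)\E Q_f\le \frac{t\Var Q_f}{2(1-2td)}+\frac xt$ for all $f$ and all $0<t<1/2d$. Minimise over $t$. \qed

\medskip
The discount can be dropped if we restrict the Satterthwaite degrees of freedom, $\nu_f=2(\E Q_f)^2/\Var Q_f$.

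\begin{cor}\label{dof}
Let $M$ be positive semidefinite, $\kappa>1$, $\nu>0$ and $0<\alpha\le1/\e$. The probability that some $f\in\F$ with $\nu_f\le\nu$ has $B_f(Q_f)\le\alpha$ is at most
\[
\e\kappa^2\bigl(4+8\sqrt{\nu\log(1/\alpha)}\,\bigr)^{\kappa-1}\alpha^{1-1/\kappa^2}.
\]
\end{cor}
\noindent\textit{Proof:}
Put $x=\log(1/\alpha)$ and $\epsilon=(\nu x)^{-1/2}$. For such an $f$, let $I=-\log B_f(Q_f)\ge x$ be attained at $t$. Since $K_f''$ increases, $I=\int_0^trK_f''(r)\,dr\ge\frac12t^2\Var Q_f$, and so $t\,\E Q_f\le\sqrt{\nu I}$. Hence $\Lambda_\epsilon\ge I-\sqrt{I/x}\ge x-1$. Apply Theorem \ref{main}(a) and Markov's inequality. \qed

\medskip
We turn to optimality. List the positive eigenvalues in order of decreasing modulus, and put $v_k=\sum_{i\le k}(1+2\delta_i^2)$ along this list. Do the same for the negative eigenvalues. Call a sequence of pairs $(M,\mu)$ \emph{regular} if the nonzero eigenvalues are simple and, on both lists,
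\[
1+2\delta_k^2\le v_k\,\omega(v_k)\quad\text{for all }k,
\]
where $\omega$ is a fixed function with $\omega(v)\to0$ as $v\to\infty$. Uniformly bounded $\delta_k$ satisfy this inequality.

\begin{thm}\label{sharp}
Take a regular sequence with $N\to\infty$. Let $\pi_f$ be $P_f$, $B_f$, $\bar B_f$ or the bound of Theorem \ref{old}, and let $\pi_*=\inf_{f\in\F}\pi_f(Q_f)$. Then
\[
\frac{\log\pi_*}{\log N}\to-\frac14\quad\text{in probability}.
\]
Moreover $\E\,\pi_*^{-s}=N^{(\kappa-1)/2+o(1)}$ for each $s=1-\kappa^{-2}\in(0,1)$, and for each $x>\frac14$,
\begin{equation}\label{ldp}
\PR\bigl(\pi_*\le N^{-x}\bigr)=N^{-x+\frac34(4x)^{1/3}-\frac12+o(1)} .
\end{equation}
\end{thm}

So the power of $N$ in Theorem \ref{main} cannot be lowered for any $\kappa$. Taking $\kappa=(4x)^{1/3}$ in \eqref{price} attains the rate \eqref{ldp}.

\section{Examples}

First let $\mu=0$ and let the spectrum be simple. For positive definite $M$, a search over $\F$ typically finds a p-value of $n^{-1/4+o(1)}$ in pure noise. If half of the eigenvalues are negative, it finds $n^{-1/2+o(1)}$.

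The central case also lets us judge the constant in \eqref{price}. Let $M$ be positive definite. By Step 1 in the proof of Theorem \ref{main}, $\Lambda$ is at most a sum over the faces of a concave majorant. Under the cycle identity each cycle contributes $\frac12\max(R,0)^2$, where $R$ is the signed likelihood root of a gamma variable. This root is stochastically smaller than a standard normal variable \cite[Theorem 4]{Harremoes}, so each cycle contributes a factor of at most $(1+\kappa)/2$ to $\E\,\e^{s\Lambda}$. Therefore
\[
\E\,\e^{s\Lambda}\le\prod_{k=1}^n\Bigl(1+\frac{\kappa-1}{2k}\Bigr)\qquad(\mu=0).
\]
For $N=10^4$ and $\kappa=2$ this gives the tail bound $113\,\alpha^{3/4}$, while \eqref{price} gives $2197\,\alpha^{3/4}$ without assuming $\mu=0$. The corresponding thresholds for an overall level of $0.05$ are $\alpha=3.3\times10^{-5}$ and $\alpha=6.4\times10^{-7}$.

The central calibration cannot be used for general $\mu$. Let $\eta_1>\dots>\eta_n>0$. If $\delta_k=k^a$ with $a>0$, Theorem \ref{sharp} gives $\pi_*=n^{-(2a+1)/4+o(1)}$. If $\delta_k=\e^{\sqrt k}$, it gives $\pi_*=\e^{-(1/2+o(1))\sqrt n}$, so no correction that is polynomial in $n$ is valid for all $\mu$.

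Finally take $\mu=0$ and an exponentially decaying spectrum, as in the experiment of \cite{GASC}, say $\eta_k=r^k$ with $0<r<1$. The decay gives no protection against a search over all of $\F$, since $f$ can undo it. Now allow only convex $f$, a class containing all nonnegative combinations of matrix powers. Then $f(\eta_{k+1})\le rf(\eta_k)$, and expanding $(\sum_kf(\eta_k))^2$ gives $\nu_f\le(1+r)/(1-r)$. Corollary \ref{dof} bounds the cost of this search independently of $n$.

\section{Conclusions}

Choosing the monotone function after seeing the data typically costs a factor $N^{1/4+o(1)}$ in regular problems, and \eqref{ldp} gives the cost further into the tail. On the logarithmic scale the cost is the same for exact p-values as for the trace bound of Theorem \ref{old}. It does not depend on the sizes of the eigenvalues, and for positive definite $M$ the correction requires only $n$ and $\|\mu\|$.

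We have shown that the exponents are optimal, but not the constants, and we have not computed $C_\kappa$ in the indefinite case. For smaller classes, such as convex functions, Corollary \ref{dof} can give a better bound, but we do not know the exact cost, which will depend on the spectrum.

\section{Proofs of Main Results}

\noindent\textbf{Proof of Lemma \ref{key}}

\noindent We build a supermartingale by gluing a linear martingale to an exponential one along the boundary. The construction is modelled on the method of images for Brownian motion \cite{Lerche}.

Let $\nu_1(dx)=x^{-1}\e^{-x}dx$ and $\nu_2(dx)=\e^{-x}dx$ on $(0,\infty)$. Both have first moment $1$. The variable $\frac12(Z_i+\delta_i)^2$ is infinitely divisible, with no drift and with L\'evy measure $\frac12\nu_1+\frac12\delta_i^2\nu_2$. We may therefore realise these variables as the unit increments of a pure jump process $Y(t)$, $0\le t\le n$, with independent increments and jump intensity $da_1\,\nu_1+da_2\,\nu_2$. Here $a_1(t)=t/2$, and $a_2$ is piecewise linear with $a_2(k)=\frac12\sum_{i\le k}\delta_i^2$.

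Let $\lambda,\beta,\gamma$ have the sign of $\rho-1$, with $\gamma<1$, and put
\[
W=Y-\rho a_1-\rho^2a_2,\qquad A=1+\lambda\{(\rho-1)a_1+(\rho^2-1)a_2\}\ge1 .
\]
Define $\Phi(A,W)$ to be $\Phi_0=A+\lambda W$ where $(\rho-1)W\ge0$, and $\Phi_1=\e^{\gamma W}(A-\beta W)$ elsewhere. Then $\Phi$ is positive and locally Lipschitz. It equals $1$ at time $0$ and $1+|\lambda||S_T|$ at time $T$. For $j=1,2$ let
\[
\G_j\Phi=\lambda(\rho^j-1)\partial_A\Phi-\rho^j\partial_W\Phi+\int\{\Phi(A,W+x)-\Phi(A,W)\}\,\nu_j(dx).
\]
The process $W$ has finite variation and spends zero time at $0$, so $\Phi(A,W)-\sum_j\int\G_j\Phi\,da_j$ is a local martingale. Suppose that
\begin{equation}\label{super}
\G_j\Phi\le0\qquad(j=1,2,\ A\ge1,\ W\ne0).
\end{equation}
Then $\Phi(A,W)$ is a positive supermartingale, and optional stopping gives $\E[1+|\lambda||S_T|;T<\infty]\le1$. This is the asserted inequality with $1/|\lambda|$ in place of $c(\rho)$.

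To verify \eqref{super}, put $k_1(\gamma)=-\log(1-\gamma)-\rho\gamma$ and $k_2(\gamma)=\gamma/(1-\gamma)-\rho^2\gamma$, so that $k_j'(\gamma)=(1-\gamma)^{-j}-\rho^j$. Direct calculation gives
\[
\G_j\Phi_0=0,\qquad \G_j\Phi_1=\e^{\gamma W}\bigl\{k_j(\gamma)(A-\beta W)+\lambda(\rho^j-1)-\beta k_j'(\gamma)\bigr\}.
\]
The density of $\nu_j$ is $\int\e^{-rx}m_j(dr)$, where $m_1$ is Lebesgue measure on $[1,\infty)$ and $m_2$ is the unit mass at $1$. Jumps from $W=-R<0$ across zero are therefore accounted for by
\begin{gather*}
\int_R^\infty(\Phi_0-\Phi_1)(A,x-R)\,\nu_j(dx)=\int\e^{-rR}\psi(r)\,m_j(dr),\\
\psi(r)=\frac\lambda{r^2}+\frac\beta{(r-\gamma)^2}-\frac{A\gamma}{r(r-\gamma)} .
\end{gather*}

\emph{The case $\rho>1$.} Take $\lambda=1-1/\rho$, $\beta=\lambda/\rho$ and $\gamma=\lambda+\beta=1-\rho^{-2}$. Then $k_2(\gamma)=0$ and $k_1(\gamma)=-\zeta$, where $\zeta=\rho-1/\rho-2\log\rho>0$. For $W>0$ we have $\G_j\Phi=0$. For $W=-R<0$,
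\[
\G_j\Phi=\G_j\Phi_1+\int\e^{-rR}\psi(r)\,m_j(dr).
\]
This decreases in $A$, so we may take $A=1$. Then
\[
\psi(r)=\frac{\gamma\lambda(\gamma-\lambda r)}{r^2(r-\gamma)^2},\qquad \psi(1)=\lambda(\rho-1)(\rho^2-1).
\]
For $j=2$ we obtain $\e^{\gamma R}\G_2\Phi=\psi(1)(\e^{-(1-\gamma)R}-1)\le0$. For $j=1$,
\[
\e^{\gamma R}\G_1\Phi=F(R):=-\zeta(1+\beta R)+\int_1^\infty\e^{-(r-\gamma)R}\psi(r)\,dr .
\]
Integrating the first expression for $\psi$ gives $\int_1^\infty\psi\,dr=\zeta$ and $\int_1^\infty(r-\gamma)\psi\,dr=-\beta\zeta$. In particular $F(0)=0$. Since $\psi$ is positive below $r_*=\gamma/\lambda>1$ and negative above it,
\[
F'(R)\le-\beta\zeta-\e^{-(r_*-\gamma)R}\int_1^\infty(r-\gamma)\psi(r)\,dr=-\beta\zeta\bigl(1-\e^{-(r_*-\gamma)R}\bigr)\le0 .
\]
So \eqref{super} holds, and $1/\lambda=c(\rho)$.

\emph{The case $\rho=1-b$ with $b>0$ small.} Take $\gamma=-2b$, $\beta=-b$ and $\lambda=-b(1-C_0b)$. The inequalities $\log(1+2b)\ge2b-2b^2$ and $(1-b)^2(1+2b)\le1$ give $k_j(\gamma)\le0$. Also
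\[
\beta k_j'(\gamma)=jb^2+O(b^3),\qquad \lambda(\rho^j-1)=(1-C_0b)(jb^2+O(b^3)).
\]
Hence there are absolute constants $C_0\ge2$ and $0<b_0\le1/(2C_0)$ such that, when $b\le b_0$, we have $\G_j\Phi=\G_j\Phi_1\le0$ for $W>0$. For $W=-R<0$ we have $\G_j\Phi=-\int\e^{-rR}\psi\,dm_j$. Here $\psi\ge0$ on $[1,\infty)$, because $|\lambda|(1+|\gamma|)+|\beta|\le|\gamma|$. So \eqref{super} holds, with $1/|\lambda|\le1/b+2C_0$.

\emph{The case $\rho\le1-b_0$.} Put $\ell(y)=y-1-\log y$ and
\[
H=(1-1/\rho)W+\ell(\rho)a_1+(1-\rho)^2a_2 .
\]
Then $\e^H$ is an exponential martingale of $Y$, so $\E[\e^{H_T};T<\infty]\le1$. At time $T$ all three terms of $H$ are nonnegative and $a_1\ge\frac12$. Thus $H_T\ge\ell(\rho)/2$ and $|S_T|\le|W_T|+a_1(T)+a_2(T)\le C_1H_T$, with $C_1$ absolute. It follows that $\PR(T=\infty)\ge1-\e^{-\ell(1-b_0)/2}$ and
\[
\E[\,|S_T|;T<\infty]\le C_1\sup_{x\ge\ell(\rho)/2}x\e^{-x}\le C_1\e^{-\ell(\rho)/4}\le C_1(\e\rho)^{1/4}.
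\]
The last two cases give the stated $c(\rho)$ for a large enough $C$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}}

\noindent Since $\F$ is a cone, $\Lambda_\epsilon=\sup_f\{Q_f-\epsilon\E Q_{|f|}-K_f(1)\}$. This is the sum of two independent suprema, one from the positive and one from the negative eigenvalues. We treat each side separately. Fix its sign $\sigma=\pm1$, relabel its eigenvalues $1,\dots,n$ in order of decreasing modulus, and write $\Lambda_\epsilon^\sigma$ for its supremum.

Put $Y_i=\frac\sigma2(Z_i+\delta_i)^2$ and $\theta_i=2|f(\eta_i)|$. The side contributes $\sum_i\theta_iY_i$ to $Q_f$, and $\theta_1\ge\dots\ge\theta_n\ge0$. For parameters $u,v$ with $\sigma u,\sigma v<1$, we write throughout
\[
y=\frac1{1-\sigma u},\qquad z=\frac1{1-\sigma v},\qquad \rho=\frac yz .
\]
The cumulant generating function $K_i$ of $Y_i$ has $K_i'(u)=\frac\sigma2(y+\delta_i^2y^2)$, and
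\begin{equation}\label{div}
D_i(u,v):=K_i(v)-K_i(u)+(u-v)K_i'(u)=\frac12\ell(\rho)+\frac{\delta_i^2}2\,\frac{(y-z)^2}{z}.
\end{equation}
An interval of indices used as a subscript on $Y$, $K$ or $D$ denotes the sum over that interval.

\emph{Step 1: reduction to blocks.} This is the usual decomposition of isotonic regression \cite{RWD}. Define the \emph{slope} $\hat u_B$ of an interval $B$ by $K_B'(\hat u_B)=Y_B$. Almost surely, distinct intervals have distinct slopes. The slope of a union of two adjacent intervals lies strictly between their slopes. Call $(j,k]$ \emph{tight} if $\hat u_{(j,i]}<\hat u_{(j,k]}$ for all $j<i<k$. Put $U_j=\max_{k>j}\hat u_{(j,k]}$ and $U_n=-\infty$. Then
\begin{equation}\label{first}
U_j=\hat u_{(j,k]}\quad\Longleftrightarrow\quad (j,k]\text{ is tight and }U_k<\hat u_{(j,k]} .
\end{equation}
Removing this interval and repeating splits $(j,n]$ into tight \emph{blocks} with decreasing slopes. Fix $u_0>0$, with corresponding value $y_0$. Let $\Gamma_j$ be the sum of $D_B(\hat u_B,0)$ over those blocks $B$ of $(j,n]$ that have $\hat u_B>u_0$.

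For $i$ in a block $B$ of $(0,n]$, put $\bar u_i=\max(\hat u_B,u_0)$. By tightness, all partial sums of $Y_i-K_i'(\bar u_i)$ are nonpositive. Summation by parts gives
\[
\sum_i\{\theta_iY_i-K_i(\theta_i)\}\le\sum_i\{\theta_iK_i'(\bar u_i)-K_i(\theta_i)\}.
\]
By convexity, the $i$th term on the right is at most $D_i(\bar u_i,0)$. When $\bar u_i=u_0$, it is also at most
\[
\theta_i\{K_i'(u_0)-K_i'(0)\}\le|y_0^2-1|\,|f(\eta_i)|(1+\delta_i^2).
\]
Therefore
\begin{equation}\label{reduce}
\Lambda_0^\sigma\le\Gamma_0+D_{(0,n]}(u_0,0),\qquad\text{and}\qquad \Lambda_\epsilon^\sigma\le\Gamma_0\ \text{ if }\ |y_0^2-1|=\epsilon .
\end{equation}

\emph{Step 2: a differential inequality.} We index the blocks by slope, as Groeneboom \cite{Groeneboom} did for the concave majorant of Brownian motion. Let $\PR_v$ be the law tilted by $\exp\sum_i\{vY_i-K_i(v)\}$, and put $h_j(v,u)=\PR_v(U_j\le u)$.

For $B=(j,k]$, let $q_B$ be the density of $\hat u_B$ under $\PR$ on the event that $B$ is tight. It is continuous. To see this, write $(Z_i+\delta_i)_{i\in B}$ in polar coordinates. The slope is a smooth, strictly monotone function of the radius with nonzero derivative, and on each sphere the boundary of the tightness event has surface measure zero. Dominated convergence then applies.

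When $\hat u_B=u$, the likelihood ratio of the tilt on $B$ is $\exp\{D_B(u,0)-D_B(u,v)\}$. So \eqref{first} and independence show that $h_j$ is continuously differentiable, with
\begin{equation}\label{du}
\partial_uh_j(v,u)=\sum_{B=(j,k]}q_B(u)\,\e^{D_B(u,0)-D_B(u,v)}\,h_k(v,u),
\end{equation}
where the sum runs over $k>j$.

For the other derivative, let $u>v$, and let $T$ be the first $k>j$ with $Y_{(j,k]}>K'_{(j,k]}(u)$. Then $h_j=\PR_v(T=\infty)$. Differentiating each $\PR_v(T=k)$ gives
\[
\partial_vh_j=-\E_v\bigl[Y_{(j,T]}-K'_{(j,T]}(v);\,T<\infty\bigr].
\]
Under $\PR_v$, the variable $Y_i$ has the law of $\frac{\sigma z}2(Z+\sqrt z\,\delta_i)^2$ with $Z$ standard normal, while $K_i'(u)=\frac{\sigma z}2(\rho+\rho^2z\delta_i^2)$. Lemma \ref{key}, applied with the shifts $\sqrt z\,\delta_i$, yields
\begin{equation}\label{dv}
|\partial_vh_j(v,u)|\le z\,c(\rho)\,h_j(v,u).
\end{equation}

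Now suppose that $v(u)$, for $u\ge u_0$, is a smooth function with $0\le v(u)<u$ and
\begin{equation}\label{cond}
D_i(u,v(u))\le\kappa^{-2}D_i(u,0)\quad\text{for all }i.
\end{equation}
Consider the path in the $(v,u)$ plane that runs straight from $(0,u_0)$ to $(v(u_0),u_0)$ and then follows $(v(u),u)$. Let $\Omega(u)$ be the integral of $z\,c(\rho)|dv|=c(\rho)|d\log z|$ along this path as far as $(v(u),u)$. Let $\Omega_*$ be the integral along the whole path. We claim that
\begin{equation}\label{path}
\E\,\e^{s\Gamma_0}\le\e^{\Omega_*}.
\end{equation}
Put $G_j(u)=\E[\e^{s\Gamma_j};U_j\le u]$ for $u\ge u_0$. By \eqref{first} and independence,
\[
G_j(u)=h_j(0,u_0)+\sum_{B=(j,k]}\int_{u_0}^uq_B(r)\,\e^{sD_B(r,0)}G_k(r)\,dr .
\]
Compare this with $\tilde G_j(u)=\e^{\Omega(u)}h_j(v(u),u)$. By \eqref{dv}, $\tilde G_j(u_0)\ge h_j(0,u_0)$. By \eqref{dv}, \eqref{du} and \eqref{cond},
\[
\tilde G_j'(u)\ge\e^{\Omega(u)}(\partial_uh_j)(v(u),u)\ge\sum_{B=(j,k]}q_B(u)\,\e^{sD_B(u,0)}\tilde G_k(u).
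\]
Since $G_n=1\le\tilde G_n$, downward induction on $j$ gives $G_j\le\tilde G_j\le\e^{\Omega_*}$. Letting $u$ increase to the end of its range proves \eqref{path}.

To arrange \eqref{cond}, note that the ratio of the two expressions in \eqref{div} is
\[
\frac{\ell(\rho)}{(y-z)^2/z}=\frac1y\int_0^1\frac{t\rho}{1-t+t\rho}\,dt,
\]
which decreases in $z$ for fixed $y$. For $\sigma=1$, where $z\ge1$, it therefore suffices that $(y-z)^2/z=\kappa^{-2}(y-1)^2$. For $\sigma=-1$, where $z\le1$, it suffices that $\ell(\rho)=\kappa^{-2}\ell(y)$.

\emph{Step 3: the positive side.} The first of these equations is solved by
\[
z=w^2,\qquad y-1=\frac{\kappa(w^2-1)}{\kappa-w},\qquad y-z=\frac{w(w^2-1)}{\kappa-w},\qquad 1<w<\kappa .
\]
Let $w_0$ correspond to $y_0$. Along the path $z$ increases from $1$ to $\kappa^2$, and
\[
c(\rho)\,d\log z=\frac{dz}z+\frac{dz}{y-z}.
\]
The first term integrates to $\log\kappa^2$. The second integrates to $\log(\kappa/w_0)$ on the straight part, and equals $\bigl(\frac{\kappa-1}{w-1}-\frac{\kappa+1}{w+1}\bigr)dw$ on the curved part. Hence
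\[
\e^{\Omega_*}=\kappa^2\,\frac{\kappa(w_0+1)^2}{w_0(\kappa+1)^2}\,g^{\kappa-1},\qquad g=\frac{(\kappa-1)(w_0+1)}{(\kappa+1)(w_0-1)}=1+\frac{2\kappa(w_0+1)}{(\kappa+1)(y_0-1)} .
\]
The middle factor is at most $1$, because $1<w_0<\kappa$. Since $2w_0\le2\sqrt{y_0}\le y_0+1$, we conclude that
\[
\E\,\e^{s\Gamma_0}\le\kappa^2\Bigl(2+\frac4{y_0-1}\Bigr)^{\kappa-1}.
\]
Now use \eqref{reduce}. The choice $y_0=1+2/\sqrt{N_+}$ gives $D_{(0,n]}(u_0,0)\le\frac14N_+(y_0-1)^2=1$. The choice $y_0=\sqrt{1+\epsilon}$ gives $4/(y_0-1)\le2+8/\epsilon$. This proves part (a).

\emph{Step 4: the negative side.} For $0<y<1$, define $\rho(y)\in(y,1)$ by $\ell(\rho(y))=\kappa^{-2}\ell(y)$, and take $z=y/\rho(y)$. The function $\rho(y)$ extends smoothly through $y=1$, with derivative $1/\kappa$ there. So, as $y\uparrow1$,
\[
c(\rho(y))\Bigl|\frac{d\log z}{dy}\Bigr|=\frac{\kappa-1}{1-y}+O_\kappa(1).
\]
As $y\downarrow0$ we have $\rho(y)\le(\e y)^{1/\kappa^2}$, and $d\log\rho/d\log y=(1-y)/\{\kappa^2(1-\rho)\}$ is bounded. The same expression is then $O_\kappa(y^{-1+1/(4\kappa^2)})$, which is integrable.

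The straight part of the path contributes $\int_{y_0}^{\rho(y_0)}c(r)\,dr/r$. This is $O_\kappa(1)$, because $(1-y_0)/(1-\rho(y_0))$ is bounded. Therefore $\E\,\e^{s\Gamma_0}\le C_\kappa(1-y_0)^{1-\kappa}$ for all $y_0\in(0,1)$. Apply \eqref{reduce} with $y_0=1-1/(2\sqrt{N_-})$, for which $D_{(0,n]}(u_0,0)\le1$, and with $y_0=\sqrt{1-\epsilon}$. Multiplying by the bounds for the positive side proves part (b). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{sharp}}

\noindent Put $m(s)=\frac12\{(1-s)^{-1/2}-1\}$, so that $m(s)=(\kappa-1)/2$.

\emph{Step 1: the upper bound on $-\log\pi_*$.} We show that, for an absolute constant $c_1>0$,
\begin{equation}\label{reverse}
P_f(q)\ge c_1(1+I)^{-2}\e^{-I}\qquad\text{whenever }I=-\log B_f(q)<\infty .
\end{equation}
We may assume $f(M)\ne0$. A nonzero centred quadratic polynomial $W$ in Gaussian variables satisfies $\E W^4\le15(\E W^2)^2$. H\"older's inequality gives $\E W_\pm=\frac12\E|W|\ge(\E W^2/60)^{1/2}$, so $W$ takes each sign with probability at least $1/60$. This settles the case $q\le\E Q_f$.

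Otherwise let $t$ attain $B_f(q)$, and tilt the law by $\e^{tQ_f}$. Under the tilt, $W=t(Q_f-q)$ is a centred quadratic polynomial in standard Gaussian variables, and
\[
P_f(q)=\e^{-I}\E_t[\e^{-W};W\ge0]\ge\e^{-I-1}\varpi,\qquad \varpi=\PR_t(0<W<1).
\]
With $y_i=1/(1-2tf(\eta_i))$ we have
\[
2I=\sum_i\{\ell(y_i)+\delta_i^2(y_i-1)^2\},\qquad \Var_tW=\sum_i(y_i-1)^2\bigl(\tfrac12+\delta_i^2y_i\bigr).
\]
Now $\ell(y)\ge y/2-1$ and $\ell(y)\ge(y-1)^2/(2\max(1,y))$. Hence $y_i\le4I+2$ and $\Var_tW\le2I(4I+2)$.

If $\varpi<1/120$, then $\varphi=\min(1,W_+)$ takes each of the values $0$ and $1$ with probability at least $1/120$. We use the Gaussian inequality $\E|\varphi-\E\varphi|\le\sqrt{\pi/2}\,\E|\nabla\varphi|$ of \cite{Pisier}. With $\E_t|\nabla W|^2\le2\Var_tW$ and the Cauchy--Schwarz inequality, it gives $1/120\le(\pi\varpi\Var_tW)^{1/2}$. This proves \eqref{reverse}.

It follows that $-\log\pi_*\le\Lambda+2\log(1+\Lambda)+O(1)$. By Theorem \ref{main}(b) and the continuity of $m$,
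\begin{equation}\label{upper}
\E\,\pi_*^{-s}\le N^{m(s)+o(1)}\qquad(0<s<1).
\end{equation}

\emph{Step 2: reduction of the lower bound to a Gaussian problem.} Fix $\tau\in(0,1)$. On each side put $\xi_i=Y_i-\E Y_i$ and
\[
\Xi_\pm=\max\Bigl\{\sum_i\bigl(\theta_i\xi_i-\tfrac12\theta_i^2\Var\xi_i\bigr):\ \tau\ge\theta_1\ge\theta_2\ge\dots\ge0\Bigr\}.
\]
Because the nonzero eigenvalues are simple, any two such sequences, one for each side, arise as $2|f(\eta_i)|$ for some $f\in\F$. Taking $t=1-\tau$ in $\bar B_f$ gives
\begin{equation}\label{lower}
-\log\pi_*\ge(1-\tau)(\Xi_++\Xi_-).
\end{equation}

Fix a side and an integer $L\ge2$, and put $V_i=\sum_{j\le i}\Var\xi_j=v_i/2$. Choose $r_0$ large, with $L^{-r_0/2}\le\tau$. Consider the \emph{scales} $r\ge r_0$ for which $L^{r+1}\le V_n$. If there are none, then $N_\pm$ is bounded and we use only $\Xi_\pm\ge0$. Otherwise there are $\log N_\pm/\log L-O(1)$ of them. For $1\le l<L$, let
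\[
B_{r,l}=\{i:\ lL^r<V_i\le(l+1)L^r\}.
\]
Take $\theta_i=\vartheta_{r,l}L^{-r/2}$ on $B_{r,l}$, where $1\ge\vartheta_{r,1}\ge\dots\ge\vartheta_{r,L-1}\ge L^{-1/2}$. Take $\theta_i=L^{-r_0/2}$ before the first scale and $\theta_i=0$ after the last. Every such sequence is admissible, so we may maximise over each scale separately. This gives $\Xi_\pm\ge J'+\sum_rJ_r$, with independent terms. The initial contribution $J'$ has mean at least $-\frac12$ and variance at most $1$.

By regularity, $L^{-r/2}\sum_{i\in B_{r,l}}\xi_i$ has variance tending to $1$ as $r\to\infty$, uniformly along the sequence of problems. It is also uniformly asymptotically normal, since the $j$th cumulant of $\xi_i$ is at most $j!\Var\xi_i$ in modulus. So $J_r$ converges in law, uniformly and with bounded second moments, to
\[
J=\max\Bigl\{\sum_{l=1}^{L-1}\bigl(\vartheta_lZ_l-\tfrac12\vartheta_l^2\bigr):\ 1\ge\vartheta_1\ge\dots\ge\vartheta_{L-1}\ge L^{-1/2}\Bigr\}.
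\]
For fixed $s$ and large $r_0$ we therefore have $\E J_r\ge\E J-1$ and $\E\,\e^{sJ_r}\ge\frac12\E\,\e^{sJ}$ at every scale.

\emph{Step 3: the Gaussian problem.} We show that, as $L\to\infty$,
\begin{equation}\label{gauss}
\E J\ge\bigl(\tfrac14-o(1)\bigr)\log L,\qquad \log\E\,\e^{sJ}\ge\bigl(m(s)-o(1)\bigr)\log L .
\end{equation}
Take $\vartheta$ to be the slope of the least concave majorant of the walk with steps $Z_l$, clipped to $[L^{-1/2},1]$. By the cycle identity, $J$ stochastically dominates a sum over the cycles of a uniform permutation of $L-1$ objects. A cycle of length $k$ contributes an independent copy of
\[
\phi_k=\max\bigl\{tZ-t^2/2:\ \sqrt{k/L}\le t\le\sqrt k\bigr\},
\]
and $\E\phi_k\ge-k/(2L)$ for every $k$.

Fix $k_0\ge2$, and call a cycle \emph{central} if $k_0\le k\le L/k_0$. For such a cycle, $\phi_k\ge\phi:=\max\{tZ-t^2/2: k_0^{-1/2}\le t\le k_0^{1/2}\}$. As $k_0\to\infty$, $\phi$ increases to $Z_+^2/2$. Hence $\E\phi\to\frac14$ and $w:=\E\,\e^{s\phi}\to1+m(s)$. Take $k_0$ large enough that $w>1$.

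Let $\mathcal C$ be the number of cycles and $\mathcal C'$ the number of central cycles. The expected number of cycles of length $k$ is $1/k$. Using Jensen's inequality for the cycles that are not central, we obtain
\[
\E J\ge(\E\phi)\log L-O(1),\qquad \E\,\e^{sJ}\ge\e^{-1/2}\,\E\,w^{\mathcal C'} .
\]
For $x\ge1$ we have $\E\,x^{\mathcal C}=\prod_{i<L}(1+(x-1)/i)=L^{x-1+o(1)}$. Every exponential moment of $\mathcal C-\mathcal C'$ is bounded in $L$. Indeed there are at most $k_0$ long cycles, and the factorial moments of the number of short cycles are at most those of a Poisson variable with mean $\sum_{k<k_0}1/k$. For $0<a<1$, H\"older's inequality now gives $\E\,w^{a\mathcal C}\le O(1)\,(\E\,w^{\mathcal C'})^a$, so
\[
\E\,w^{\mathcal C'}\ge L^{(w^a-1)/a+o(1)} .
\]
Letting $a\uparrow1$ and then $k_0\to\infty$ proves \eqref{gauss}.

\emph{Step 4: conclusion.} Take $L$ large in Step 2 and use \eqref{gauss}. Independence gives $\E\,\e^{s(\Xi_++\Xi_-)}\ge N^{m(s)-o(1)}$. The sums of the $J_r$ have variance $O(\log N)$, so Chebyshev's inequality gives $\Xi_++\Xi_-\ge(\frac14-o(1))\log N$ with probability tending to one. By \eqref{lower}, with $\tau\downarrow0$, both statements hold with $-\log\pi_*$ in place of $\Xi_++\Xi_-$.

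Together with \eqref{upper}, this proves $\E\,\pi_*^{-s}=N^{m(s)+o(1)}$. Since $m(s)=s/4+O(s^2)$, Markov's inequality with small $s$ supplies the other half of the convergence in probability.

Finally, $m$ is smooth and strictly convex on $(0,1)$, and $m'(s)=\kappa^3/4$ ranges over $(\frac14,\infty)$. The theorem of Plachky and Steinebach \cite{PS}, a one-sided form of the G\"artner--Ellis theorem, states that such convergence of scaled cumulant generating functions implies $\PR(-\log\pi_*\ge x\log N)=N^{m(s)-sx+o(1)}$ at $x=m'(s)$. Substituting $\kappa=(4x)^{1/3}$ gives \eqref{ldp}. \qed

\begin{thebibliography}{99}
\bibitem{Christ} R.~R. Christ, D.Phil.\ thesis, University of Oxford, 2017.
\bibitem{GASC} R.~E. Gallagher, L.~J.~M. Aslett, D. Steinsaltz, R.~R. Christ, Improved concentration bounds for Gaussian quadratic forms, arXiv:1911.05720 (2019).
\bibitem{LM} B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302--1338.
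\bibitem{Birge} L. Birg\'e, An alternative point of view on Lepski's method, in: State of the Art in Probability and Statistics, IMS, 2001, pp. 113--133.
\bibitem{Moshksar} K. Moshksar, Refining concentration bounds for Gaussian quadratic chaos with applications, arXiv:2412.03774 (2024).
\bibitem{Hallman} E. Hallman, Extremal bounds for Gaussian trace estimation, arXiv:2411.15454 (2024).
\bibitem{KZ} Y. Klochkov, N. Zhivotovskiy, Uniform Hanson--Wright type concentration inequalities for unbounded entries via the entropy method, Electron. J. Probab. 25 (2020).
\bibitem{Kneip} A. Kneip, Ordered linear smoothers, Ann. Statist. 22 (1994) 835--866.
\bibitem{RWD} T. Robertson, F.~T. Wright, R.~L. Dykstra, Order Restricted Statistical Inference, Wiley, 1988.
\bibitem{BB} M.~T. Boswell, H.~D. Brunk, Distribution of likelihood ratio in testing against trend, Ann. Math. Statist. 40 (1969) 371--380.
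\bibitem{SA} E. Sparre Andersen, On the fluctuations of sums of random variables II, Math. Scand. 2 (1954) 195--223.
\bibitem{Spitzer} F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956) 323--339.
\bibitem{AP} J. Abramson, J. Pitman, Concave majorants of random walks and related Poisson processes, Combin. Probab. Comput. 20 (2011) 651--682.
\bibitem{Harremoes} P. Harremo\"es, Bounds on tail probabilities in exponential families, arXiv:1601.05179 (2016).
\bibitem{Lerche} H.~R. Lerche, Boundary Crossing of Brownian Motion, Springer, 1986.
\bibitem{Groeneboom} P. Groeneboom, The concave majorant of Brownian motion, Ann. Probab. 11 (1983) 1016--1027.
\bibitem{Pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167--241.
\bibitem{PS} D. Plachky, J. Steinebach, A theorem about probabilities of large deviations with an application to queuing theory, Period. Math. Hungar. 6 (1975) 343--345.
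\end{thebibliography}

\end{document}
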